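\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{DEF}{Definition}[section]
\newtheorem{REM}{Remark}[section]
\newenvironment{definition}{\begin{DEF}\rm}{\end{DEF}}
\newenvironment{remark}{\begin{REM}\rm}{\end{REM}}
\newenvironment{proof}{\noindent\texttt{P\,r\,o\,o\,f.}}{\hfill$\square$\par\medskip}

\newcommand{\grph}{{\rm gph}\,}
\newcommand{\calm}{{\rm clm}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ball}{{\rm B}}
\newcommand{\stsl}[1]{|\nabla #1|}
\newcommand{\sostsl}[1]{\overline{|\nabla #1|}{}^>}
\newcommand{\stslx}[1]{|\nabla_x #1|}
\newcommand{\sostslx}[1]{\overline{|\nabla_x #1|}{}^>}

\title{\bf On a short proximal proof of the slope conditions for Lipschitz
lower semicontinuity and calmness of variational systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

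\begin{document}

\maketitle

\begin{abstract}
A.~Uderzo gave sufficient conditions, in terms of strict outer slopes, for
the solution mapping of a parameterized generalized equation in metric spaces
to be Lipschitz lower semicontinuous and to be calm. In this paper both
theorems are proved from the definitions, under the original hypotheses and
with the original bound on the calmness modulus. The argument rests on one
inequality, which defines an unconstrained inexact proximal step. Summing it
shows that the iterates converge, and passing to the limit in it shows that
they converge to a solution. No variational principle or error bound theorem
is invoked, and no ordering or family of nested sets is constructed.
\end{abstract}

\section*{0\quad Introduction}

The solutions of an equation that depends on a parameter can seldom be
computed, whereas its residual at a given point can usually be estimated.
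Implicit function theorems exploit this difference. A small change of the
parameter leaves an old solution with a small residual, and a nondegeneracy
condition guarantees a true solution close to any point of small residual.
The first step is a triangle inequality. The work lies in the second, where
a point has to be produced without the help of compactness.

Let $P$, $X$ and $Y$ be metric spaces. A {\it base}
$f:P\times X\longrightarrow Y$ and a {\it field}
$F:P\times X\longrightarrow 2^Y$ determine the {\it parameterized generalized
equation}
$$
   \hbox{find $x\in X$ such that}\ f(p,x)\in F(p,x). \leqno(\mathcal{GE}_p)
$$
Its solution mapping, or {\it variational system}, is
$$
   G(p)=\{x\in X:\ f(p,x)\in F(p,x)\}.
$$
Uderzo \cite{Uder13} established two parallel main theorems about $G$: a
condition for Lipschitz lower semicontinuity (Theorem 2.1 there) and a
condition for calmness, with an estimate of the modulus (Theorem 3.1 there).
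In each, nondegeneracy means that a displacement function has positive strict
outer slope. Each is proved by applying Ekeland's variational principle
\cite{Ekel74} on a suitably chosen ball.

A more economical route can be assembled from the theory of error bounds.
From Ekeland's principle one deduces that a function with large slope vanishes
near any point where it is small. This is a form of Ioffe's basic lemma
\cite{Ioff00}, developed in \cite{AzeCor04,FaHeKrOu10,Krug15}. A particularly
brief deduction is that of Cuong and Kruger \cite[Proposition 3.1]{CuoKru20},
and a parametric version is \cite[Lemma 2.3]{Uder20}. One then passes from the
error bound to $G$ by estimating a residual; for calmness, a general result of
this type is due to Gfrerer and Outrata \cite[Theorem 3.3]{GfrOut16}. This is
the simplest earlier route known to the author. Its existence argument is
contained in the variational principle, which requires a proof of its own.

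The purpose of this paper is to replace the variational principle, its
localization and the deduction of the error bound by one short computation,
according to the following scheme:
$$
\begin{tabular}{|c|}\hline
 an inexact\\ proximal\\ inequality\\ \hline
\end{tabular}
\ \Longrightarrow\
\begin{tabular}{|c|}\hline
 summed:\\ the iterates converge\\ \hline\hline
 in the limit:\\ the slope is small\\ \hline
\end{tabular}
\ \Longrightarrow\
\begin{tabular}{|c|}\hline
 the limit is\\ a nearby\\ solution\\ \hline
\end{tabular}
$$
The statements proved below are known, and the displacement functions and
residual estimates are those of \cite{Uder13}. Proximal iterations with
summable errors are classical \cite{Rock76}, and their kinship with Ekeland's
principle was studied by Attouch and Soubeyran \cite{AttSou11}. The idea of
testing the limit of an orbit of finite length against one fixed competitor
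occurs in the long orbit or empty value principle of Ivanov and Zlateva (see
\cite{IvKaZl24}). Constructing the sequence before any use of lower
semicontinuity is also a feature of Cibulka's approximate variational
principle \cite{Cibu23}. The contribution here is the observation that a
proximal step taken over the whole space supplies both the convergence and the
slope estimate, so that no sets of admissible descent steps need to be
introduced. The author does not know of an earlier proof of these theorems
along such lines.

Section \ref{sec:prel} contains the definitions and the only lemma. Sections
\ref{sec:llsc} and \ref{sec:calm} deduce the two theorems, which carry the
same numbers as in \cite{Uder13}. Section \ref{sec:comp} identifies the steps
of the earlier proofs that have been removed. No cited result is used in any
proof.

All metrics are written $d$. The distance from a point $x$ to a set $S$ is
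$\dist(x,S)$, the closed ball is $\ball(x,r)$, and
$\ball(S,r)=\{x:\ \dist(x,S)\le r\}$. The indicator $\iota(\cdot,S)$ equals
$0$ on $S$ and $+\infty$ elsewhere, and $\grph\Phi$ is the graph of a
multifunction $\Phi$. By convention, $\inf\varnothing=+\infty$ and
$a/(+\infty)=0$ for real $a$. The space $X\times Y$ may carry any fixed metric
lying between the maximum and the sum of the metrics of its factors. As in
\cite{Uder13}, the values of $F$ are closed. The abbreviations l.s.c.\ and
u.s.c.\ stand for lower and upper semicontinuous.

\section{Metric preliminaries}\label{sec:prel}

\subsection{Semicontinuity properties of multifunctions}

\begin{definition}
Let $\Phi:P\longrightarrow 2^X$ and $(\bar p,\bar x)\in\grph\Phi$.

(i) $\Phi$ is {\it Lipschitz l.s.c.} at $(\bar p,\bar x)$, with constant
$l>0$, if for all $p$ near $\bar p$
$$
   \Phi(p)\cap\ball(\bar x,l\,d(p,\bar p))\ne\varnothing .
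$$

(ii) $\Phi$ is {\it calm} at $(\bar p,\bar x)$, with constant $\ell>0$, if for
all $(p,x)\in\grph\Phi$ near $(\bar p,\bar x)$
$$
   \dist(x,\Phi(\bar p))\le\ell\,d(p,\bar p).
$$
The infimum of such $\ell$ is the {\it calmness modulus}
$\calm\Phi(\bar p,\bar x)$.
\end{definition}

Both requirements hold trivially for $p=\bar p$, so only $p\ne\bar p$ will be
considered. Upper semicontinuity of a multifunction $\Phi$ at $x$ will be used
only through the following consequence: for each $\eta>0$, one has
$\Phi(u)\subseteq\ball(\Phi(x),\eta)$ for all $u$ near $x$.

\subsection{Slopes and proximal steps}

Let $Z$ be a metric space and $\psi:Z\longrightarrow[0,+\infty]$. At a point
$z$ where $\psi$ is finite, the {\it strong slope} $\stsl\psi(z)$ of De
Giorgi, Marino and Tosques \cite{DeMaTo80} is $0$ if $z$ is a local minimizer,
and otherwise
$$
   \stsl\psi(z)=\limsup_{u\to z}\frac{\psi(z)-\psi(u)}{d(u,z)}.
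$$
At a zero $\bar z$ of $\psi$, the {\it strict outer slope} (see
\cite{FaHeKrOu10}) is
$$
   \sostsl\psi(\bar z)=\lim_{\epsilon\to0^+}\inf
   \{\stsl\psi(z):\ z\in\ball(\bar z,\epsilon),\ 0<\psi(z)\le\epsilon\}.
$$
For $\varphi:P\times X\longrightarrow[0,+\infty]$, let $\stslx\varphi(p,x)$ be
the strong slope of $\varphi(p,\cdot)$ at $x$. If $\varphi(\bar p,\bar x)=0$,
the partial strict outer slope is
\begin{multline*}
   \sostslx\varphi(\bar p,\bar x)=\lim_{\epsilon\to0^+}\inf
   \{\stslx\varphi(p,x):\ p\in\ball(\bar p,\epsilon),\\
   x\in\ball(\bar x,\epsilon),\ 0<\varphi(p,x)\le\epsilon\}.
\end{multline*}
These quantities may equal $+\infty$.

The next statement is a local form of the basic lemma. Its proof is the whole
existence argument of the paper.

\begin{lemma}\label{lem:zero}
Let $Z$ be a complete metric space, $\psi:Z\longrightarrow[0,+\infty]$,
$z_0\in Z$ and $c,r>0$. Suppose that:

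(a) $\psi(z_0)<cr$;

(b) $\psi$ is l.s.c.\ at each point of $\ball(z_0,r)$;

(c) $\stsl\psi(z)>c$ whenever $z\in\ball(z_0,r)$ and $0<\psi(z)<cr$.

\noindent Then $\psi$ has a zero in $\ball(z_0,r)$.
\end{lemma}

\begin{proof}
Fix $\epsilon_n>0$ with $s:=\psi(z_0)+\sum_{n\ge0}\epsilon_n<cr$. Given $z_n$,
the function $\psi+c\,d(\cdot,z_n)$ has a finite infimum over $Z$. Choose
$z_{n+1}$ attaining it within $\epsilon_n$:
\begin{equation}\label{in:prox}
   \psi(z_{n+1})+c\,d(z_{n+1},z_n)\le\psi(u)+c\,d(u,z_n)+\epsilon_n,
   \quad\forall u\in Z.
\end{equation}
Taking $u=z_n$ and summing gives
$$
   \psi(z_n)+c\sum_{j<n}d(z_{j+1},z_j)\le s,\quad\forall n\ge0.
$$
The sequence thus has length at most $s/c<r$, so it converges to some
$\hat z\in\ball(z_0,r)$. By (b), $\psi(\hat z)\le\liminf_n\psi(z_n)\le s<cr$.
Letting $n\to\infty$ in (\ref{in:prox}), with $u$ fixed, now gives
\begin{equation}\label{in:limit}
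   \psi(\hat z)\le\psi(u)+c\,d(u,\hat z),\quad\forall u\in Z.
\end{equation}
Hence $\stsl\psi(\hat z)\le c$, and (c) forces $\psi(\hat z)=0$.
\end{proof}

\section{The condition for Lipschitz lower semicontinuity}\label{sec:llsc}

The first theorem concerns the displacement function
$$
   \varphi(p,x)=\dist(f(p,x),F(p,x)),
$$
written $d[f,F]$ in \cite{Uder13}. Since $F$ has closed values, $G(p)$ is the
zero set of $\varphi(p,\cdot)$. In this theorem and the next, a single radius
$\delta$ stands for the least of the four radii in the original statement.

\begin{theorem}[Uderzo]\label{thm:llsc}
Let $\bar x\in G(\bar p)$ and $\bar y=f(\bar p,\bar x)$. Suppose that, for
some positive $\delta$, $l_F$ and $l_f$:

(i) $X$ is complete;

(ii) $F(p,\cdot)$ is u.s.c.\ at each point of $\ball(\bar x,\delta)$, for all
$p\in\ball(\bar p,\delta)$;

(iii) $F(p,\bar x)\cap\ball(\bar y,l_F\,d(p,\bar p))\ne\varnothing$ for all
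$p\in\ball(\bar p,\delta)$;

(iv) $f(p,\cdot)$ is continuous at each point of $\ball(\bar x,\delta)$, for
all $p\in\ball(\bar p,\delta)$;

(v) $d(f(p,\bar x),\bar y)\le l_f\,d(p,\bar p)$ for all
$p\in\ball(\bar p,\delta)$;

(vi) $\sigma:=\sostslx\varphi(\bar p,\bar x)>0$.

\noindent Then $G$ is Lipschitz l.s.c.\ at $(\bar p,\bar x)$, with any
constant $l>(l_f+l_F)/\sigma$.
\end{theorem}

\begin{proof}
Given $l$, choose $c\in(0,\sigma)$ with $l_f+l_F<cl$. By (vi) there is
$\epsilon\in(0,\delta)$ such that $\stslx\varphi>c$ at those points of
$\ball(\bar p,\epsilon)\times\ball(\bar x,\epsilon)$ where
$0<\varphi\le\epsilon$. Put $r=l\,d(p,\bar p)$, where $p\ne\bar p$ is so close
to $\bar p$ that $d(p,\bar p)$, $r$ and $cr$ are at most $\epsilon$. Then
condition (c) of Lemma \ref{lem:zero} holds for $\psi=\varphi(p,\cdot)$ and
$z_0=\bar x$. Condition (a) follows from (iii) and (v):
$$
   \psi(\bar x)\le d(f(p,\bar x),\bar y)+\dist(\bar y,F(p,\bar x))
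   \le(l_f+l_F)\,d(p,\bar p)<cr.
$$
For (b), let $x\in\ball(\bar x,r)$ and $\eta>0$. By (ii) and (iv), all $u$
near $x$ satisfy $F(p,u)\subseteq\ball(F(p,x),\eta)$ and
$d(f(p,u),f(p,x))\le\eta$, whence $\psi(x)\le\psi(u)+2\eta$. The lemma
therefore yields a point of $G(p)\cap\ball(\bar x,r)$.
\end{proof}

\section{The condition for calmness}\label{sec:calm}

For calmness the parameter is frozen at $\bar p$, and the displacement is
measured on $X\times Y$ by
$$
   \psi(x,y)=d(f(\bar p,x),y)+\iota((x,y),\grph F(\bar p,\cdot)).
$$
This is the function $d[f(\bar p,\cdot),F(\bar p,\cdot)]$ of \cite{Uder13}. It
vanishes exactly when $x\in G(\bar p)$ and $y=f(\bar p,x)$.

\begin{theorem}[Uderzo]\label{thm:calm}
Let $\bar x\in G(\bar p)$ and $\bar y=f(\bar p,\bar x)$. Suppose that, for
some positive $\delta$, $\ell_F$ and $\ell_f$:

(i) $X$ and $Y$ are complete;

(ii) $[\ball(\bar x,\delta)\times\ball(\bar y,\delta)]\cap
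\grph F(\bar p,\cdot)$ is closed;

(iii) $F(p,x)\subseteq\ball(F(\bar p,x),\ell_F\,d(p,\bar p))$ for all
$p\in\ball(\bar p,\delta)$, $x\in\ball(\bar x,\delta)$;

(iv) $f(\bar p,\cdot)$ is continuous at each point of $\ball(\bar x,\delta)$;

(v) $d(f(p,x),f(\bar p,x))\le\ell_f\,d(p,\bar p)$ for all
$p\in\ball(\bar p,\delta)$, $x\in\ball(\bar x,\delta)$;

(vi) $\sigma:=\sostsl\psi(\bar x,\bar y)>0$.

\noindent Then $G$ is calm at $(\bar p,\bar x)$, and
$$
   \calm G(\bar p,\bar x)\le\frac{\ell_f+\ell_F}{\sigma}.
$$
\end{theorem}

\begin{proof}
Given $\ell>(\ell_f+\ell_F)/\sigma$, choose $c\in(0,\sigma)$ with
$\ell_f+\ell_F<c\ell$. By (vi) there is $\epsilon\in(0,\delta)$ such that
$\stsl\psi>c$ at those points of $U=\ball((\bar x,\bar y),\epsilon)$ where
$0<\psi\le\epsilon$. Since $\epsilon<\delta$, (ii) and (iv) make $\psi$
l.s.c.\ at each point of $U$.

Let $p\in\ball(\bar p,\delta)\setminus\{\bar p\}$ and
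$x\in G(p)\cap\ball(\bar x,\delta)$, and put $r=\ell\,d(p,\bar p)$. As
$f(p,x)\in F(p,x)$, hypotheses (iii) and (v) give
\begin{align*}
   \dist(f(\bar p,x),F(\bar p,x))
   &\le d(f(\bar p,x),f(p,x))+\dist(f(p,x),F(\bar p,x))\\
   &\le(\ell_f+\ell_F)\,d(p,\bar p)<cr.
\end{align*}
So $\psi(x,y)<cr$ for some $y\in F(\bar p,x)$, and any such $y$ satisfies
$$
   d(y,\bar y)\le cr+d(f(\bar p,x),\bar y).
$$
Both $r$ and this bound tend to $0$ as $(p,x)\to(\bar p,\bar x)$. Hence
$cr\le\epsilon$ and $\ball((x,y),r)\subseteq U$ once $(p,x)$ is close enough
to $(\bar p,\bar x)$. Lemma \ref{lem:zero}, with $Z=X\times Y$ and
$z_0=(x,y)$, then yields a zero $(\hat x,\hat y)$ of $\psi$ in that ball. Thus
$\hat x\in G(\bar p)$ and
$$
   \dist(x,G(\bar p))\le d(x,\hat x)\le\ell\,d(p,\bar p).
$$
Every $\ell>(\ell_f+\ell_F)/\sigma$ is therefore a calmness constant.
\end{proof}

\section{Comparison with the earlier proofs}\label{sec:comp}

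Written out in full, the route through error bounds has three parts.

{\it The variational principle.} Its usual short proof (see \cite{Ekel79})
introduces the descent sets
$$
   S(z)=\{u\in Z:\ \psi(u)+c\,d(u,z)\le\psi(z)\}
$$
and lets $z_{n+1}$ nearly minimize $\psi$ on $S(z_n)$. One verifies that the
relation $u\in S(z)$ is transitive, so that the sets $S(z_n)$ are nested; that
they are closed; that their diameters tend to zero; and that their common
point $\hat z$ satisfies $S(\hat z)=\{\hat z\}$. The long orbit method
\cite{IvKaZl24} dispenses with transitivity, but retains descent sets. It
requires that membership in them persist along convergent sequences, and it
treats terminating and infinite orbits separately.

These verifications arise because the step is constrained to a descent set.
One has to show that a competitor of the limit was already admissible at
earlier stages. In (\ref{in:prox}) every point of $Z$ is admissible at every
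stage, so the question does not arise. The sequence need not be a chain for
the descent relation, and the values $\psi(z_n)$ need not even decrease.

{\it The localization.} In both theorems the displacement function is known
to be l.s.c.\ only near the reference point. To apply Ekeland's principle one
first restricts it to a closed ball. One must then check that the point
obtained is interior, since on the boundary the restriction may have a smaller
slope than the function itself. The iteration (\ref{in:prox}) runs in the
whole space and converges with no regularity of $\psi$. Lower semicontinuity
is used at the single point $\hat z$, and (\ref{in:limit}) bounds the slope of
$\psi$ itself.

{\it The residual estimate.} This part is common to all the proofs, and it is
what remains in Sections \ref{sec:llsc} and \ref{sec:calm}.

\begin{remark}
Inequality (\ref{in:limit}) is the non-strict form of the conclusion of
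Ekeland's principle, which is known to suffice in regularity theory (see
\cite{Cibu23}). The simplification does not consist in avoiding that
inequality. It consists in reaching it, already localized, by one summation
and one passage to the limit. As a result, the proof of Lemma \ref{lem:zero}
from the definition of completeness is about as long as the deduction in
\cite[Proposition 3.1]{CuoKru20}, which takes the variational principle as
given.
\end{remark}

\end{document}
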